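# Sharp Rates for Asymptotically Favored Learning of Credal Sets on a Finite Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequentist theory of convex sets of distributions offers two guarantees for an estimator. It can stay inside the underlying set with asymptotic certainty, and it can recover that set with asymptotic favorability. This paper determines how accurate the recovery can be. Consider trials with $d+1$ outcomes, allow randomized estimators, and require recovery of every set with more than one element. The two guarantees are compatible with Hausdorff error $\varepsilon_n\to0$ if and only if $n\varepsilon_n\to\infty$ for $d=1$, or $n\varepsilon_n^{(d+1)/2}/\log n\to\infty$ for $d\ge2$. We also find, up to constant factors, the tradeoff between this error and any larger vanishing tolerance in the first guarantee. For $d\ge 2$ the tradeoff depends on whether trial distributions may react to earlier outcomes.

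## 1 Introduction

This paper studies the limits of learning a convex set of distributions from one sequence of outcomes. In the framework of Walley and Fine [17] and Cozman and Chrisman [6], "nature" draws each trial from a member of a fixed set and may change that member at will. Nature can always use a single member, so no estimator can be certain to find the whole set.

Two weaker guarantees remain. It can be *asymptotically certain* that the estimate dominates the set, that is, lies approximately inside it. It can also be *asymptotically favored* that the estimate is close to the set: the lower probability of failure is negligible compared with that of success. Cozman and Chrisman observe that different estimators may have both properties, and ask which is best [6, Section 5]. We know of no earlier rates for this problem.

We answer the question in terms of accuracy. The paper has four aims:

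1. To formulate the task quantitatively, and to show that frequencies along fixed sub-sequences can fail it even at a constant accuracy (Sections 2 to 4).
2. To prove a lower bound for all estimators (Section 5).
3. To construct a randomized estimator that attains the bound, and to remove the randomization for independent trials and sets without point masses (Section 6).
4. To derive the optimal rates and relate them to other work (Sections 7 and 8).

The table gives the critical order of the Hausdorff error $\varepsilon_n$ after $n$ trials with $d+1$ outcomes. It refers to randomized estimators that must recover every set with more than one element.

| Domination is required within | $d=1$ | $d\ge2$ |
|---|---|---|
| every fixed tolerance | $n^{-1}$ | $(\log n/n)^{2/(d+1)}$ |
| $\varepsilon_n$, with independent trials | $n^{-1/3}$ | $(\log n/n)^{1/(d+2)}$ |
| $\varepsilon_n$, when nature may react to outcomes | $n^{-1/3}$ | $(\log n/n)^{2/(d+5)}$ |

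The lower bounds assume no uniformity over the underlying set. Below these orders, any given estimator loses one of the guarantees at a generic set, in the sense of Baire category.

## 2 Convex sets of distributions

There are $d+1\ge2$ possible outcomes. We give the simplex $\Delta$ of distributions its Euclidean metric and place it isometrically in $\mathbb R^d$, centered at the origin. It then lies in the closed unit ball $B$. Each outcome is identified with its point mass, a vertex of $\Delta$. An outcome drawn from $p$ therefore has mean $p$, and an average of outcomes is a vector of relative frequencies.

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\Delta$. As in [6], a *credal set* is one with more than one element. Write $h_K(u)=\max_{p\in K}\langle p,u\rangle$. The Hausdorff distance is

$$d_H(K,L)=\max_{|u|=1}|h_K(u)-h_L(u)|,$$

and it makes $\mathcal K$ a compact metric space. It measures the largest error in the upper expectation of a normalized utility function.

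We need a short description of a convex set. The following construction is that of Dudley [9] and Bronshtein and Ivanov [2]; we include the proof of the form used here.

**Lemma 1** *For $0<\delta\le1/4$ there are $N\le C\delta^{-(d-1)/2}$ points $y_1,\dots,y_N$ of norm $2$, with $C$ depending only on $d$, such that the distances $\rho_j(K)=\operatorname{dist}(y_j,K)\in[1,3]$ satisfy*

$$d_H(K,L)\le\max_j|\rho_j(K)-\rho_j(L)|+\delta\qquad(K,L\in\mathcal K).$$

*In particular, every $K\in\mathcal K$ is within $\delta$ of the convex hull of $N$ of its points.*

*Proof.* Take a $\sqrt\delta$-net of the sphere of radius $2$. Given a unit vector $u$, let $p\in K$ attain $h_K(u)$. The ray from $p$ in direction $u$ meets the sphere at distance at least $1$ from $p$. Choose $y_j$ within $\sqrt\delta$ of the meeting point. Then $y_j-p=au+w$, where $a\ge1/2$, $w\perp u$ and $|w|^2\le\delta$. Hence

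$$\rho_j(K)\le a+\delta,\qquad \rho_j(L)\ge\langle y_j,u\rangle-h_L(u)=a+h_K(u)-h_L(u).$$

Subtract, and then exchange $K$ and $L$, to get the inequality. For the last assertion, let $L$ be the hull of the points of $K$ nearest to the $y_j$. It satisfies $\rho_j(L)=\rho_j(K)$ for all $j$. $\square$

## 3 Data and guarantees

### 3.1 Two models of data generation

Trial $x_i$ is drawn from a distribution $\pi_i\in K$. The assumptions of [6, Section 4.1] admit two readings, and we treat both.

- In the *independent model*, a strategy is a fixed list $\pi_1,\dots,\pi_n$, and the trials are independent.
- In the *adaptive model*, a strategy specifies the conditional distribution $\pi_i$ as a function of $x_1,\dots,x_{i-1}$.

In either model, $\underline P_K$ and $\underline E_K$ denote infima of probabilities and expectations over all strategies in $K$. Allowing mixtures of strategies would not change them.

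We will use the inequality of Hoeffding and Azuma [1, 13], applied to each coordinate. For a block of $m$ trials and fixed signs $s_i$, conditionally on all earlier trials,

$$P\Big(\Big|\frac1m\sum_i s_i(x_i-\pi_i)\Big|\ge t\Big)\le2d\,e^{-mt^2/(8d)}.\tag{1}$$

### 3.2 Certain and favored events

Following [6, 17], a sequence of events $A_n$ is *asymptotically certain* (a.c.) if $\underline P_K(A_n)\to1$. It is *asymptotically favored* (a.f.) if

$$\underline P_K(A_n^c)/\underline P_K(A_n)\to0.$$

A ratio with denominator zero is taken to be infinite. The two lower probabilities are usually attained by different strategies, and both may tend to zero.

## 4 The quantitative estimation task

An estimator $\hat K_n\in\mathcal K$ is a function of $x_1,\dots,x_n$. Unless stated otherwise, it may also use a random variable independent of the trials. Fix sequences

$$0<\varepsilon_n\le\eta_n\to0,$$

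and define the events of domination and recovery:

$$D_n(K)=\{\hat K_n\subseteq K+\eta_nB\},\qquad G_n(K)=\{d_H(\hat K_n,K)\le\varepsilon_n\}.$$

We want $D_n(K)$ to be a.c. for every $K\in\mathcal K$, and $G_n(K)$ to be a.f. for every credal set $K$. Singletons are excluded from the second requirement because for them it is the classical problem of estimating one distribution. Write

$$f_n(K)=\underline P_K(G_n(K)^c),\qquad R_n(K)=f_n(K)/\underline P_K(G_n(K)).$$

Walley and Fine estimate the lower probability of an event by its least relative frequency between times $k(n)$ and $n$, where $k(n)\to\infty$ and $k(n)/n\to0$. In the form recorded in [7, Section 7.1], their favorability guarantee concerns one event at a time. Cozman and Chrisman add the frequencies along finitely many sub-sequences. Favorability is not preserved by intersections, however, and these estimators need not recover the whole set.

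**Example 1** *A coin has probability of heads in $K=[0.02,0.5]$. Fix a finite family $S$ of infinite sub-sequences, chosen without reference to the outcomes. Estimate $K$ by the interval spanned by their frequencies, or by Walley and Fine's frequencies, or by both. Let $G$ be the event that both endpoints are correct to within $0.01$.*

Let $m\to\infty$ be the smallest number of trials entering any of these frequencies. Under every strategy, those $m$ trials are all tails with probability at least $2^{-m}$. The lower endpoint is then $0$, and $G$ fails.

Under the constant strategy $0.02$, Chernoff's bound shows that a frequency based on $j$ trials reaches $0.49$ with probability at most $e^{-1.2j}$. Thus $\underline P_K(G)\le(|S|+2)e^{-1.2m}$. In both models,

$$\underline P_K(G^c)/\underline P_K(G)\ge e^{m/2}/(|S|+2)\to\infty,$$

so it is *failure* that is asymptotically favored.

To describe what general estimators can do, put

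$$\gamma=\begin{cases}(d+3)/2&\text{in the independent model},\\2&\text{in the adaptive model},\end{cases}\qquad 
\ell_n=\begin{cases}1&\text{if }d=1,\\\log(1/\varepsilon_n)&\text{if }d\ge2,\end{cases}$$

and

$$W_n=n\,\eta_n^{\gamma}\,\varepsilon_n^{(d+1)/2}.$$

The next two sections show that the task becomes solvable when $W_n$ passes the order of $\ell_n$. We omit the index $n$ when it is fixed.

## 5 The lower bound

A success for a larger set is a failure for a smaller one. Favorability therefore forces the lower probability of failure to decrease as the set grows.

**Lemma 2** *Suppose $K_1,\dots,K_r$ contain $K$, the $r+1$ sets are pairwise more than $2\varepsilon$ apart, and $R(K_i)\le1/2$ for every $i$. Then $\min_i f(K_i)\le f(K)/(2r)$.*

*Proof.* A strategy $P$ in $K$ is also a strategy in each $K_i$. The events $G(K),G(K_1),\dots,G(K_r)$ are disjoint. Therefore

$$\sum_i f(K_i)\le\frac12\sum_iP(G(K_i))\le\frac12P(G(K)^c).$$

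Take the infimum over $P$. $\square$

**Example 2** *A non-randomized estimator for a coin has $R\le1/2$ at every interval $[1/4,b]$ with $1/2\le b\le3/4$. Its accuracy is $\varepsilon\le1/12$.*

Increase $b$ from $1/2$ in $r=\lfloor1/(12\varepsilon)\rfloor$ steps of size $3\varepsilon$. The last interval has $f\le2^{-r}$. Its failure event is nonempty, since it contains the success event of the first interval. Every sequence has probability at least $4^{-n}$, so $r\le2n$.

This accounts for the order $1/n$. In higher dimension there are much longer chains of convex sets. There are also many ways to continue a chain at each step, which produces the logarithm.

**Theorem 1 (Lower Bound for Favored Learning)** *In either model, suppose $\liminf W_n/\ell_n=0$. For any estimator, the sets $K$ for which $D_n(K)$ is a.c. and $G_n(K)$ is a.f. form a meager subset of $\mathcal K$.*

*Proof.* Suppose this subset is not meager. Then for some $n_0$ the family

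$$\mathcal D=\{K:\ \underline P_K(D_n(K))\ge1/2\text{ and }R_n(K)\le1/2\text{ for all }n\ge n_0\}$$

is dense in a nonempty open set $\mathcal U\subseteq\mathcal K$. Choose a polytope $L$ and $s>0$ such that $L+4sB$ lies in the interior of $\Delta$, and every $K\in\mathcal K$ between $L$ and $L+4sB$ belongs to $\mathcal U$. Let $\kappa>0$ be the least probability that a member of $L+4sB$ gives to an outcome.

Fix a vertex $v$ of $L$, and let $U$ be the set of unit vectors in its normal cone. This cone is convex and has nonempty interior. For small $t$, the set $U$ therefore contains at least $ct^{-(d-1)}$ vectors that are pairwise at least $t$ apart. In this proof, positive constants $c,C$ may depend on $d,L,v,s$.

Put $\bar h_K(u)=h_K(u)-\langle v,u\rangle$, so that $\bar h_{L+tB}(u)=t$ for $u\in U$. Fix a large $n\ge n_0$ with $10\eta\le s$.

*Step 1: some set has a very small lower probability of failure.* Choose $u_1,\dots,u_N\in U$ at mutual distance at least $\sqrt{10\varepsilon/s}$, with $N\ge c\varepsilon^{-(d-1)/2}$. For $t\in\{s,s+10\varepsilon,\dots\}\cap[s,2s]$ and $I\subseteq\{1,\dots,N\}$, define

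$$K_{t,I}=\operatorname{conv}\big((L+tB)\cup\{v+(t+5\varepsilon)u_j:j\in I\}\big).$$

For $i\ne j$ we have $(t+5\varepsilon)\langle u_i,u_j\rangle\le(t+5\varepsilon)(1-5\varepsilon/s)\le t$. Thus $\bar h_{K_{t,I}}(u_j)$ equals $t+5\varepsilon$ if $j\in I$, and equals $t$ otherwise.

These sets increase with $I$. Each is contained in all those with larger $t$, and in $L+3sB$. Together with $L+3sB$, they form a finite family whose members are pairwise at least $5\varepsilon$ apart.

We move this family into $\mathcal D$ while preserving inclusions. Enlarge each member $K$ by $\nu r(K)B$, where $r(K)$ counts the members properly contained in $K$. Then replace the enlarged set by a member of $\mathcal D$ within $\nu/3$ of it. For small enough $\nu>0$ this is possible, and each set moves by less than $\varepsilon$. A proper inclusion raises $r$ by at least one, so comparison of support functions shows that it is preserved. The new sets are pairwise more than $2\varepsilon$ apart. Keep their names, and let $T$ be the replacement of $L+3sB$.

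For a fixed $t$, start at $I=\emptyset$ and add one index at a time. By Lemma 2, the next index can be chosen so as to divide $f$ by at least $2(N-|I|)$. Completing the layer divides $f$ by at least $2^NN!$. Passing to the next layer, or finally to $T$, does not increase $f$. There are at least $s/(10\varepsilon)$ layers, so

$$f(T)\le(2^NN!)^{-s/(10\varepsilon)}\le\exp\big(-c\,\varepsilon^{-(d+1)/2}\ell\big).\tag{2}$$

*Step 2: domination limits how small that probability can be.* We have $T\subseteq L+(3s+\eta)B$, and $\bar h_T(w)\ge3s-\eta$ for $w\in U$. Consider the caps

$$C_w=\{p\in T:\langle p-v,w\rangle>3s-5\eta\},\qquad w\in U.$$

If $C_w$ meets $C_{w'}$, then, because $w+w'$ lies in the normal cone,

$$6s-10\eta<(3s+\eta)|w+w'|\le(3s+\eta)\big(2-|w-w'|^2/4\big).$$

This implies $|w-w'|^2<16\eta/s$. There are consequently at least $c\eta^{-(d-1)/2}$ disjoint caps.

Let $P$ be any strategy in $T$. In the independent model, choose a cap $C_w$ that contains $\pi_i$ for at most $Cn\eta^{(d-1)/2}$ indices $i$. In the adaptive model, choose any cap. Define $P'$ by replacing $\pi_i$ with $\pi_i-6\eta w$ whenever $\pi_i\in C_w$. Then $P'$ is a strategy in

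$$K'=\{p\in L+4sB:\langle p-v,w\rangle\le3s-5\eta\}\in\mathcal U.$$

By enlarging $K'$ slightly and using density, find $K''\in\mathcal D$ with $K'\subseteq K''\subseteq K'+\eta B$.

The event $D(K'')$ has $P'$-probability at least $1/2$, and it implies $\bar h_{\hat K}(w)\le3s-3\eta$. The event $G(T)$ implies $\bar h_{\hat K}(w)\ge3s-2\eta$. Hence $P'(G(T)^c)\ge1/2$.

Relative entropy is at most the chi-square divergence, so each replacement contributes at most $36\eta^2/\kappa$ to it. The chain rule gives $\mathrm{KL}(P'\|P)\le Cn\eta^\gamma$ in both models. For any event $A$, the data processing inequality yields

$$P'(A)\log\frac1{P(A)}\le \mathrm{KL}(P'\|P)+\log2.$$

Apply this to $A=G(T)^c$. As $P$ was arbitrary,

$$f(T)\ge\tfrac14\exp(-Cn\eta^\gamma).\tag{3}$$

By (2) and (3), $c\varepsilon^{-(d+1)/2}\ell\le Cn\eta^\gamma+\log4$ for all large $n$. The left side tends to infinity, so $\liminf W_n/\ell_n>0$. This is a contradiction. $\square$

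The improvement proposed in [6, Theorem 2] enlarges Walley and Fine's estimate. Every improvement of that kind obeys a further bound, whatever selection rules it uses.

**Corollary 1** *In either model, suppose $\hat K_n$ always contains the average of the first $k(n)$ outcomes, and $G_n(K)$ is a.f. for a nonmeager family of sets $K$. Then $\liminf k(n)\varepsilon_n^{(d+1)/2}/\ell_n>0$.*

*Proof.* Omit domination from the definition of $\mathcal D$; Step 1 does not use it. Under any strategy in $T$, the first $k(n)$ trials all equal a prescribed outcome with probability at least $\kappa^{k(n)}$. The estimate then contains a point mass, which is at distance at least $\kappa$ from $T$. For large $n$ this gives $f(T)\ge\kappa^{k(n)}$. Compare with (2). $\square$

## 6 The favored learning theorem

Throughout this section we assume

$$W_n\to\infty\quad\text{and}\quad W_n\ge C_0\ell_n\text{ for all large }n,\tag{4}$$

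where $C_0$ is a sufficiently large constant depending only on $d$. Other constants also depend only on $d$, unless they carry a subscript $K$. We take $n$ large. Since $\varepsilon\le\eta\le1$, in both models

$$n\varepsilon^{(d+1)/2}\ge W,\qquad n\eta^{(d+3)/2}\ge W/\eta.\tag{5}$$

Split the trials into four segments of length $n'=\lfloor n/4\rfloor$, ignoring any remainder. From the first segment we read a *claim* about $K$. The second checks the claim against frequencies at the coarse tolerance $\eta$. The third determines a small probability of altering the claim at random. The fourth is used only to remove randomization.

The third segment supplies the fine accuracy. We arrange that nature can minimize the probability of alteration only by making an accurate claim. After an inaccurate claim, even the alteration that exactly repairs it is much more likely than this minimum.

### 6.1 Reading a claim

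Apply Lemma 1 with $\delta=\varepsilon/68$, and let $Z=\{0,1,\dots,\lceil3/\delta\rceil\}$. For $z\in Z^N$, choose $Q(z)\in\mathcal K$ to minimize $\max_j|\rho_j(Q)-\delta z_j|$.

Given $K$, put $z_j^*=\lceil\rho_j(K)/\delta\rceil$. Call $z$ *accurate* if $|z_j-z_j^*|\le7$ for every $j$. In that case the minimum defining $Q(z)$ is at most $8\delta$, and Lemma 1 gives

$$d_H(Q(z),K)\le17\delta=\varepsilon/4.\tag{6}$$

By (5), $\log|Z^N|=O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))=o(n)$. We can therefore choose $\beta=\beta_n\to0$ and sign vectors $s(z)\in\{-1,1\}^{n'}$ such that

$$\Big|\sum_i s_i(z)\Big|\le\beta n',\qquad\Big|\sum_i s_i(z)s_i(z')\Big|\le\beta n'\quad(z\ne z').$$

This is the usual random coding argument: independent uniform signs violate some condition with probability at most $2|Z^N|^2e^{-\beta^2n'/2}$.

Using the first segment, put $Y(z)=\frac1{n'}\sum_i s_i(z)x_i$. The *claim* is the $z$ that maximizes $|Y(z)|$, with ties broken in a fixed order.

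**Lemma 3** *For each credal set $K$ there is $c_K>0$ with the following property. For large $n$ and every $z\in Z^N$, some independent strategy in $K$ produces the claim $z$ with probability at least $1-e^{-c_Kn}$.*

*Proof.* Fix distinct $p,q\in K$. Use $p$ when $s_i(z)=1$ and $q$ otherwise. Then $|EY(z)|\ge|p-q|/2-\beta$, while $|EY(z')|\le2\beta$ for $z'\ne z$. For large $n$, a wrong claim requires one of these $e^{o(n)}$ vectors to deviate from its mean by at least $|p-q|/8$. Apply (1) and a union bound. $\square$

### 6.2 Checking frequencies

Let $N'\le C\eta^{-(d-1)/2}$ be the number of points given by Lemma 1 at precision $\eta/8$. Divide the second segment into $2N'$ blocks of length $m'=\lfloor n'/(2N')\rfloor$. Let $H$ be the convex hull of the block averages.

**Lemma 4** *There is $c_1>0$ such that the following hold.*

*(a) The event $H\subseteq K+(\eta/8)B$ is a.c., uniformly in $K\in\mathcal K$.*

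*(b) For large $n$, every $K\in\mathcal K$ has a strategy under which $K\subseteq H+(\eta/4)B$ with probability at least $1-\exp(-c_1n\eta^\gamma)$.*

*Proof.* Call a block bad if its average is more than $\eta/8$ from the average of its trial distributions. By (1), given the past, a block is bad with probability at most $\theta=2d\exp(-m'\eta^2/(512d))$. By (5),

$$m'\eta^2\ge cn\eta^{(d+3)/2}\ge cW/\eta,$$

which is of larger order than $\log(2N')$. Thus $2N'\theta\le\exp(-c'n\eta^{(d+3)/2})\to0$. Since $K$ is convex, this proves (a).

For (b), choose $N'$ target points in $K$ whose hull is within $\eta/8$ of $K$. It suffices that each target be within $\eta/8$ of a block average. In the independent model, use each target throughout two blocks. The bound just obtained then gives (b).

In the adaptive model, use the first target until a block is not bad, then the second target, and so on. If some target is missed, more than $N'$ blocks were bad. This has probability at most $\binom{2N'}{N'}\theta^{N'}\le(4\theta)^{N'}\le\exp(-c''n\eta^2)$. $\square$

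### 6.3 Scoring the claim

Divide the third segment into $N$ blocks of length $m=\lfloor n'/N\rfloor$. Let $V$ be a $(\delta/3)$-net of the unit sphere, with $|V|\le C\delta^{-(d-1)}$. Set

$$\lambda=c_1\eta^\gamma/2,\qquad g=\lambda m\delta.$$

By (5), $m\ge cn\varepsilon^{(d-1)/2}$, and so $g\ge cW$. With $C_0$ large enough, (4) ensures that for large $n$

$$\lambda<1/7,\qquad g\ge2\log(2|V|),\qquad g\ge32\log(2N+1).\tag{7}$$

For $k\in Z$, define the score of block $j$ by

$$A_{j,k}=\frac12e^{-5\lambda m+gk/4}\left[1+\frac1{|V|}\sum_{u\in V}\ \prod_{i\in\text{block }j}\Big(1+\lambda\big(\langle y_j-x_i,u\rangle-\delta k\big)\Big)\right].$$

The factor $e^{gk/4}$ penalizes a claim that $K$ is far from $y_j$. The products penalize a claim that $K$ is closer to $y_j$ than it is.

Since $0\le\delta k\le4$, each factor of the products lies in $(0,1+3\lambda]$. As $\lambda m\ge g\ge1$, it follows that

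$$e^{-6\lambda m}\le A_{j,k}\le e^{-\lambda m}.\tag{8}$$

Write $b_j(k)=\underline E_K[A_{j,k}]$. By compactness, this infimum is attained by a strategy that refers only to block $j$.

**Lemma 5** *If $t=|k-z_j^*|\ge8$, then $b_j(k)\ge e^{gt/16}\,b_j(z_j^*)$.*

*Proof.* Put $a=e^{-5\lambda m+gz_j^*/4}$, and let $p_j$ be the point of $K$ nearest to $y_j$. Under the constant strategy $p_j$, each factor of the products in $A_{j,z_j^*}$ has mean at most $1$. Hence $b_j(z_j^*)\le a$.

If $k=z_j^*+t$, the first term in the bracket gives $b_j(k)\ge ae^{gt/4}/2$.

Suppose $k=z_j^*-t$. Choose $u\in V$ within $\delta/3$ of the unit vector from $p_j$ toward $y_j$. By the nearest point property and the bound $|y_j-p|\le3$, every $p\in K$ satisfies

$$\langle y_j-p,u\rangle-\delta k\ge\rho_j(K)-\delta-\delta k\ge\delta(t-2).$$

Under any strategy, each factor of the product indexed by $u$ therefore has conditional mean at least $1+\lambda\delta(t-2)\ge e^{\lambda\delta(t-2)/2}$. The factors are positive, so successive conditioning gives

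$$b_j(k)\ge\frac{a}{2|V|}\,e^{-gt/4+g(t-2)/2}\ge\frac a{2|V|}\,e^{gt/8}.$$

In both cases the result follows from $2|V|\le e^{g/2}\le e^{gt/16}$. $\square$

### 6.4 The estimator

Given the claim $z$, the estimator proceeds as follows.

1. With probability $e^{-g}$, return $Q(z)$.
2. Otherwise, with probability $\prod_jA_{j,z_j}$, alter the claim: draw $z'\in Z^N$ with probability proportional to $(2N+1)^{-\|z'-z\|_1}$, and return $Q(z')$.
3. Otherwise, return $Q(z)$ if $Q(z)\subseteq H+(\eta/2)B$, and return $H$ if not.

The normalizing constant in step 2 is at most

$$\Big(\sum_{k\in\mathbb Z}(2N+1)^{-|k|}\Big)^N=(1+1/N)^N\le e.$$

**Theorem 2 (Favored Learning Theorem)** *In either model, assume (4). For this randomized estimator, $D_n(K)$ is a.c., uniformly in $K\in\mathcal K$. There is $c_0>0$, depending only on $d$, such that every credal set $K$ satisfies*

$$R_n(K)\le e^{-c_0W_n}$$

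*for all sufficiently large $n$. In particular, $G_n(K)$ is a.f.*

*Proof.* Steps 1 and 2 are used with total probability at most $e^{-g}+e^{-\lambda m}\to0$. The output of step 3 lies in $H+(\eta/2)B$. Lemma 4(a) now gives domination.

Fix a credal set $K$. Let $z_j^\circ$ minimize $b_j(k)$ over $k\in Z$, and put $b=\prod_jb_j(z_j^\circ)$. By Lemma 5, $z^\circ$ is accurate. By (8),

$$e^{-2\lambda n}\le b\le e^{-\lambda m}\le e^{-2g}.\tag{9}$$

*Some strategy makes failure unlikely.* In the first segment, use the strategy of Lemma 3 for $z^\circ$. In the second, use that of Lemma 4(b). In block $j$ of the third, use a strategy attaining $b_j(z_j^\circ)$.

Suppose the claim is $z^\circ$, step 2 is not used, and $K\subseteq H+(\eta/4)B$. Then (6) shows that the output is $Q(z^\circ)$ and that $G(K)$ occurs. Since $\lambda\to0$ and $2\lambda=c_1\eta^\gamma$, (9) gives, for large $n$,

$$f(K)\le e^{-c_Kn}+b+e^{-c_1n\eta^\gamma}\le3b.\tag{10}$$

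*Every strategy makes success much more likely than this.* Take any strategy and condition on the first two segments, which fixes the claim $z$. If $z$ is accurate, step 1 gives success with probability $e^{-g}\ge be^g$.

Otherwise, let $J$ be the nonempty set of indices with $|z_j-z_j^*|\ge8$. Obtain $z'$ by replacing $z_j$ with $z_j^*$ for $j\in J$. Then $z'$ is accurate, and $t=\|z'-z\|_1\ge8$. Given the past, the trials in any block follow a strategy of the same model. Conditioning block by block and using Lemma 5, we obtain

$$E\prod_jA_{j,z_j}\ge\prod_jb_j(z_j)\ge b\,e^{gt/16}.$$

By (7), the probability that step 2 is used and selects $z'$ is at least

$$(1-e^{-g})\,b\,e^{gt/16}\,\frac{(2N+1)^{-t}}e\ \ge\ \frac{b\,e^{gt/32}}{2e}\ \ge\ \frac{b\,e^{g/4}}{2e}.$$

Combining the two cases,

$$\underline P_K(G(K))\ge b\,e^{g/4}/(2e).\tag{11}$$

Thus $R(K)\le6e^{1-g/4}$. Finally, $g\ge cW\to\infty$. $\square$

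Randomization cannot be removed for all sets. A non-randomized estimator that dominates every singleton must eventually return a set near a point mass when the data are constant. It then has $\underline P_\Delta(G_n(\Delta))=0$. For independent trials, excluding point masses is enough.

**Theorem 3** *In the independent model, assume (4). There is a non-randomized estimator for which $D_n(K)$ is a.c. whenever $K$ contains no point mass, and $G_n(K)$ is a.f. whenever $K$ is a credal set containing no point mass.*

*Proof.* Given the first three segments, the preceding estimator has at most $|Z^N|+1=e^{o(n)}$ possible outputs. Implement it by partitioning $[0,1)$ into that many intervals and drawing a uniform point. We extract a substitute for this point from the fourth segment with a linear code, as in [4, 14].

Fix a prime $q>d$, and label the outcomes by distinct elements of $\mathbb F_q$. By the Gilbert–Varshamov bound [15], there is $c>0$ such that, for large $n$, some matrix $\Gamma$ over $\mathbb F_q$ has $n'$ columns, at least $cn$ rows, and at least $cn$ nonzero entries in every nontrivial linear combination of its rows. Multiply $\Gamma$ by the vector of labels of the fourth segment. Regard the resulting entries as digits $v_j\in\{0,\dots,q-1\}$, and put $\xi=\sum_jv_jq^{-j}$.

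If $K$ contains no point mass, compactness and the strict triangle inequality give

$$\alpha=\max_{p\in K}\ \max_{t\in\mathbb F_q\setminus\{0\}}\Big|\sum_xp(x)e^{2\pi\mathrm i\,tx/q}\Big|<1.$$

By independence, every nontrivial Fourier coefficient of the digit vector has modulus at most $\alpha^{cn}$. By Fourier inversion, each value of the first $h$ digits has probability within $\alpha^{cn}$ of $q^{-h}$. The probability that $\xi$ lies in an interval therefore differs from the length of the interval by at most $q^h\alpha^{cn}+2q^{-h}$. Choosing $h$ to be a small enough fraction of $n$, depending on $K$, makes this at most $e^{-c'_Kn}$. The choice of $h$ enters only the analysis.

The variable $\xi$ is independent of the first three segments. Using it in place of the uniform point changes the probabilities of $D(K)$ and $G(K)$ by at most $e^{o(n)-c'_Kn}$, under every strategy. By (9) this is $o(b)$. Domination is therefore preserved, and (10) and (11) hold up to factors $1+o(1)$. $\square$

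## 7 Optimal rates

The task in [6] asks for domination within every fixed tolerance. For that task, Theorems 1 and 2 give a necessary and sufficient condition.

We use an elementary fact. For $d\ge2$ and $a>0$, write $\varepsilon_n=t_n(\log n/n)^{1/a}$. Then $n\varepsilon_n^a/\ell_n$ tends to infinity, or to zero, exactly when $t_n$ does. Indeed, the expression increases with $\varepsilon_n$, and it converges to $at^a$ when $t_n=t$ is constant.

**Theorem 4** *Let $0<\varepsilon_n\to0$. In either model, the following are equivalent.*

*(i) Some possibly randomized estimator makes $\{\hat K_n\subseteq K+\eta B\}$ a.c. for every $K\in\mathcal K$ and every fixed $\eta>0$, and makes $G_n(K)$ a.f. for every credal set $K$.*

*(ii) Either $d=1$ and $n\varepsilon_n\to\infty$, or $d\ge2$ and $n\varepsilon_n^{(d+1)/2}/\log n\to\infty$.*

*Proof.* Condition (ii) says that $w_n=n\varepsilon_n^{(d+1)/2}/\ell_n\to\infty$. If it holds, take $\eta_n=\max(\varepsilon_n,w_n^{-1/(2\gamma)})$. Then $W_n/\ell_n\ge\sqrt{w_n}$, and Theorem 2 gives (i).

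Assume (i), and fix $\eta>0$. By compactness there is a finite subfamily of $\mathcal K$ such that every $K$ satisfies $K\subseteq L\subseteq K+\eta B$ for some member $L$. Strategies in $K$ are strategies in $L$, so domination within $2\eta$ is a.c. uniformly in $K$. A diagonal choice now gives $\eta_n\to0$, with $\eta_n\ge\varepsilon_n$, for which $D_n(K)$ is a.c. for all $K$.

The credal sets form a nonempty open subset of the complete space $\mathcal K$, so they are not meager. Theorem 1 gives $\liminf w_n\eta_n^\gamma>0$. Hence $w_n\to\infty$. $\square$

One may instead demand the same accuracy in both guarantees.

**Corollary 2** *Let $\eta_n=\varepsilon_n\to0$, and put*

$$\varepsilon_n^*=\begin{cases}n^{-1/3}&d=1,\text{ either model},\\(\log n/n)^{1/(d+2)}&d\ge2,\text{ independent model},\\(\log n/n)^{2/(d+5)}&d\ge2,\text{ adaptive model}.\end{cases}$$

*If $\varepsilon_n/\varepsilon_n^*\to\infty$, a randomized estimator solves the task of Section 4. If $\varepsilon_n/\varepsilon_n^*\to0$, no estimator does.*

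*Proof.* Here $W_n=n\varepsilon_n^{d+2}$ in the independent model, and $W_n=n\varepsilon_n^{(d+5)/2}$ in the adaptive model. Apply Theorems 1 and 2. $\square$

With three or more outcomes the adaptive model has the faster rate, although it gives nature more strategies. Lemma 4 shows why: a cooperative nature that sees the outcomes can return to a part of the set that the frequencies have missed.

## 8 Comparison with other frequentist results

The closest earlier results are those of Walley and Fine [17], who introduced favored estimation, and of Cozman and Chrisman [6], who proved domination for finite families of sub-sequences. Those are convergence statements at a fixed tolerance. Theorem 4 determines how fast the recovery tolerance can shrink, over all estimators. Corollary 1 shows a cost of retaining Walley and Fine's estimate. For a coin and $k(n)\sim\sqrt n$, retaining it limits the favored accuracy to order $n^{-1/2}$, whereas any order larger than $1/n$ is otherwise attainable.

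Later work has developed other parts of the theory. De Cooman and Miranda [8] and Cozman [5] prove laws of large numbers and concentration inequalities under weak irrelevance assumptions, which bear on domination. Fierens, Rêgo and Fine [11] study estimation from finite sequences through selection rules of limited complexity. Cattaneo [3] shows that imprecise probabilities can be estimated arbitrarily well only in very limited settings. Fröhlich, Derr and Williamson [12] build a theory on cluster points of relative frequencies. To our knowledge, none of these gives rates for favored recovery.

The order $(\log n/n)^{2/(d+1)}$ also arises when a smooth convex body is approximated by the hull of $n$ uniform points drawn from it [10]. There the points are observed exactly and the guarantee is an ordinary probabilistic one. Here each selected point yields only one outcome, and the guarantee compares two lower probabilities.

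The score in Section 6.3 borrows the idea of a proper scoring rule [16], under which an accurate report minimizes an expected loss. In our construction the loss is the probability that the estimator alters its answer.

## 9 Conclusion

On a finite outcome space, the accuracy of favored recovery and the tolerance of certain domination are tied by the threshold

$$n\,\eta_n^\gamma\,\varepsilon_n^{(d+1)/2}\asymp\ell_n\qquad(\varepsilon_n\le\eta_n\to0).$$

Favorability forces the lower probability of failure to fall along separated chains of credal sets, and domination limits how far it can fall. A randomized estimator attains the resulting bound for all sets with more than one element.

That estimator is meant to locate the limit of the criterion and is not proposed for data analysis. It treats part of the data as a message from a cooperative nature, and its lower probability of success still tends to zero. Together with Example 1, this shows that asymptotic favorability can rank such a procedure above ordinary frequency estimates. A definition of calibration for credal sets that rests on favorability must take this into account.

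## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[2] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[3] M. E. G. V. Cattaneo. Empirical interpretation of imprecise probabilities. *Proceedings of Machine Learning Research*, 62:61–72, 2017.

[4] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky. The bit extraction problem or t-resilient functions. *Proc. 26th Symposium on Foundations of Computer Science*, pages 396–407, 1985.

[5] F. G. Cozman. Concentration inequalities and laws of large numbers under epistemic irrelevance. arXiv:0810.2821, 2008.

[6] F. Cozman and L. Chrisman. Learning convex sets of probability from data. Technical Report CMU-RI-TR 97-25, Carnegie Mellon University, 1997.

[7] F. Cuzzolin. Statistical inference with belief functions: A survey. arXiv:2605.07908, 2026.

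[8] G. de Cooman and E. Miranda. Weak and strong laws of large numbers for coherent lower previsions. *Journal of Statistical Planning and Inference*, 138:2409–2432, 2008.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[10] L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28:384–393, 1996.

[11] P. I. Fierens, L. C. Rêgo, and T. L. Fine. A frequentist understanding of sets of measures. *Journal of Statistical Planning and Inference*, 139:1879–1892, 2009.

[12] C. Fröhlich, R. Derr, and R. C. Williamson. Towards a strictly frequentist theory of imprecise probability. *Proceedings of Machine Learning Research*, 215:230–240, 2023.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

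[14] P. Lacharme. Post-processing functions for a biased physical random number generator. *Fast Software Encryption*, pages 334–342, 2008.

[15] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, Amsterdam, 1977.

[16] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

[17] P. Walley and T. L. Fine. Towards a frequentist theory of upper and lower probability. *The Annals of Statistics*, 10(3):741–761, 1982.
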